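# On the Price of Monotonicity for the Choquet Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that thresholds a Choquet integral is normally made monotone by requiring the underlying set function to be monotone. Applications ask for less, namely that the predicted class be monotone. What does the stronger requirement cost? On $m$ binary attributes, we exhibit a monotone classifier that is given by a 2-additive set function, but for which every monotone set function needs order $\Omega(m)$ and $2^{\Omega(m)}$ Möbius masses. This is optimal up to the constants. For a second, explicit classifier of this kind, monotone set functions of order $o(\sqrt m)$ do asymptotically no better than guessing. If one attribute is continuous, the gap widens to $2$ versus $m-1$, and guessing remains asymptotically optimal up to order $m/2$. If all attributes are continuous, there is no gap.

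## 1 Introduction

A main reason for using the Choquet integral in machine learning is that it produces monotone predictions [1]. This guarantee is obtained by constraining a set function to be monotone. The size of the model is then controlled by allowing interactions of at most $k$ attributes, a restriction known as $k$-additivity [2].

Hüllermeier and Fallah Tehrani [3] asked how much flexibility survives the monotonicity constraints. By shattering an antichain of binary instances, they showed that the $k$-additive model has VC dimension at least $\binom mk$. For fixed $k$, this is asymptotically the VC dimension of the unconstrained model, so by this measure the constraints are almost free.

However, the VC dimension does not tell us which classifiers have been removed. The constraints are meant to remove the non-monotone ones. This paper asks whether they also remove monotone ones, and by how much $k$ must be raised to recover them. Already for $k=2$, the loss is essentially as large as it could be, and it persists if a high error rate is tolerated.

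We know of no earlier comparison of this kind. The closest work on the Choquet integral is by Ersek Uyanık et al. [4, 5], who compute the order of additivity required by each monotone Boolean function of at most six variables. Gaps between monotone functions and monotone representations are classical for circuits [6, 7] and have been transferred to neural networks [8]. Those results forbid negations or negative weights. Here, negative coefficients and arbitrary cancellations are allowed, as long as the resulting score is increasing. Our main tools come from the study of polynomial threshold functions, especially from Sherstov's work on intersections of halfspaces [9].

Section 2 fixes the notation, and Section 3 describes the classification setting. Section 4 defines the two orders to be compared and gives upper bounds. The main results are in Section 5, and Section 6 closes with open questions.

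## 2 Set Functions and Their Integrals

### 2.1 Games and Capacities

Let $X=\{1,\dots,m\}$. A *game* is a function $v:2^X\to\mathbb R$ with $v(\emptyset)=0$. A *capacity* is a game $\mu$ with $\mu(X)=1$ and $\mu(S)\le\mu(T)$ whenever $S\subseteq T$. The *Möbius masses* of a game are determined by
$$v(S)=\sum_{T\subseteq S}\boldsymbol m_v(T).$$
We call $v$ *$k$-additive* if $\boldsymbol m_v(T)=0$ for $|T|>k$, without requiring $k$ to be minimal. Sets are identified with their indicator vectors, and $|\boldsymbol x|$ is the number of ones in a binary vector.

### 2.2 The Integral as a Polynomial

The Choquet integral of $\boldsymbol x\in[0,1]^m$ with respect to a game is
$$\mathcal C_v(\boldsymbol x)=\int_0^1 v(\{i: x_i>t\})\,dt=\sum_{T\ne\emptyset}\boldsymbol m_v(T)\min_{i\in T}x_i .\tag{1}$$
If at most one coordinate is non-binary, the minima are products. The integrals of $k$-additive games are then the multilinear polynomials of degree at most $k$ without constant term. Up to scaling, capacities correspond to the non-zero polynomials that are increasing (always meant weakly) in each variable.

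We shall use the symmetrization principle of Minsky and Papert [10]. If $\boldsymbol x$ is uniform among the vectors in $\{0,1\}^n$ with $s$ ones, then
$$\mathbf E\prod_{i\in T}x_i=\binom{s}{|T|}\Big/\binom{n}{|T|},\tag{2}$$
which is a polynomial of degree $|T|$ in $s$.

## 3 The Choquet Integral as a Monotone Classifier

Instances belong to $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$, where $\{0,1\}\subseteq\mathcal X_i\subseteq[0,1]$. A game $v$ *represents* the classifier $H:\mathcal X\to\{0,1\}$ if, for some threshold $\beta$,
$$H(\boldsymbol x)=\mathbb I\big(\mathcal C_v(\boldsymbol x)>\beta\big)\quad\text{for all }\boldsymbol x\in\mathcal X.\tag{3}$$
The classifier is *monotone* if $\boldsymbol x\le\boldsymbol x'$ implies $H(\boldsymbol x)\le H(\boldsymbol x')$. If it is monotone and non-constant, then $0\le\beta<v(X)$, so normalizing to $v(X)=1$ costs nothing.

Given a target $H$ and a distribution on $\mathcal X$, the *risk* of a classifier is the probability that it disagrees with $H$. We write $R_k$ for the least risk of a classifier represented by a $k$-additive capacity. This is an approximation error, which no amount of training data can reduce.

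## 4 The Order of a Classifier

**Definition 1.** *For a non-constant monotone classifier $H$, let $\operatorname{ord}(H)$ be the least $k$ such that a $k$-additive game represents $H$. Let $\operatorname{ord}^+(H)$ be the least $k$ such that a $k$-additive capacity represents $H$.*

Clearly $\operatorname{ord}(H)\le\operatorname{ord}^+(H)$. Two simple facts limit the possible gap.

**Proposition 1.** *Let $H$ be a non-constant monotone classifier of the form (3).*

*(a) If $\mathcal X=[0,1]^m$, then $\operatorname{ord}^+(H)=\operatorname{ord}(H)$.*

*(b) If $\mathcal X=\{0,1\}^m$ and $m\ge2$, then $\operatorname{ord}^+(H)\le\lfloor m/2\rfloor$.*

*Proof.* (a) On the simplex spanned by a maximal chain $\emptyset=S_0\subset\dots\subset S_m=X$, the integral is linear, with partial derivatives $v(S_j)-v(S_{j-1})$. Suppose some vertex has value below $\beta$. Then $\mathcal C_v=\beta$ at an interior point, and monotonicity of $H$ near that point makes all these derivatives non-negative. For $\beta>0$ this applies to every chain, so $v$ itself is monotone.

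For $\beta=0$, the same argument shows that $v$ has no negative value. By (1) and monotonicity, $H(\boldsymbol x)=1$ exactly if the support of $\boldsymbol x$ contains a minimal set $T$ with $v(T)>0$. These sets satisfy $\boldsymbol m_v(T)=v(T)\neq0$. Putting equal masses on them gives a capacity of no higher order that represents $H$.

(b) With $k=\lfloor m/2\rfloor$, consider
$$p(\boldsymbol x)=|\boldsymbol x|-k-\tfrac12+m\sum_{\substack{H(S)=1\\|S|\le k}}\ \prod_{i\in S}x_i-m\sum_{\substack{H(S)=0\\|S|>k}}\ \prod_{i\notin S}(1-x_i).$$
This polynomial is increasing and has degree at most $k$. If $H(\boldsymbol x)=1$, the second sum vanishes, and either $|\boldsymbol x|>k$ or the first sum is at least one. Thus $p(\boldsymbol x)>0$. In the same way, $H(\boldsymbol x)=0$ gives $p(\boldsymbol x)<0$. ∎

## 5 The Price of Monotonicity

### 5.1 Exact Representation

**Theorem 1.** *There is a constant $c>0$ such that, for all large $m$, some monotone classifier $H$ on $\{0,1\}^m$ has the following properties. It is represented by a 2-additive game, and every capacity representing it has non-zero Möbius mass on at least $2^{cm}$ sets of size greater than $cm$. In particular,*
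$$\max\{\operatorname{ord}^+(H):\operatorname{ord}(H)\le2\}=\Theta(m).$$

The classifier forms weighted means $a$ and $b$ of two disjoint groups of attributes, and accepts if their harmonic mean exceeds $1/2$:
$$H=\mathbb I(4ab>a+b).\tag{4}$$
This is a quadratic inequality. It is monotone, being equivalent to $a,b>0$ and $1/a+1/b<4$.

The decision boundary is one branch of a hyperbola, and the other branch passes through the origin. Our first lemma shows that a polynomial of low degree cannot stay close to its threshold on the first branch without doing so at the origin, where a capacity has its minimum. The second lemma reduces the binary problem to this bivariate one. For a positive integer $W$, put $\Gamma=[\frac13,\frac23]\cap\frac1W\mathbb Z$.

**Lemma 1.** *Let $P(a,b)$ be a real polynomial of total degree at most $k$, where $k\geq 1$, with $P(0,0)=0$. Suppose that, on $\Gamma^2$, we have $P\ge0$, and $P>\beta$ exactly if $4ab>a+b$. Then $W\le2^{26k}$.*

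*Proof.* We may assume $W\ge24k$. Write $\|\cdot\|$ for the sum of the absolute coefficients of a polynomial. For $d+1$ nodes in $[0,1]$ with gaps at least $\ell/d$, the Lagrange basis polynomials satisfy
$$\sum_{j=0}^d\|L_j\|\le\sum_{j=0}^d\frac{2^d(d/\ell)^d}{j!\,(d-j)!}\le(4e/\ell)^d.\tag{5}$$

Round the numbers $\frac13+\frac j{8k}$, $0\le j\le k$, up to multiples of $1/W$. The resulting nodes lie in $\Gamma\cap[\frac13,\frac12]$ and have gaps at least $1/(12k)$. Every pair of them satisfies $4ab\le a+b$, and hence $0\le P\le\beta$. Interpolating in both variables gives
$$\|P\|\le(48e)^{2k}\beta.\tag{6}$$

Parametrize the hyperbola by $a(\tau)=\frac{1+\tau}{4\tau}$ and $b(\tau)=\frac{1+\tau}4$. For $\tau\in[\frac23,1]$, both coordinates lie in $[\frac5{12},\frac58]$. Rounding them down gives a point of $\Gamma^2$ with $P\le\beta$. Adding $1/W$ to both rounded coordinates gives a point of $\Gamma^2$ with $P>\beta$. In particular $P\ne0$, so $\beta>0$ by (6). Since $|\partial_aP|+|\partial_bP|\le k\|P\|$ on the unit square, we also get
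$$|P(a(\tau),b(\tau))-\beta|\le k\|P\|/W\qquad(\tfrac23\le\tau\le1).$$

Now $Q(\tau)=\tau^k\big(P(a(\tau),b(\tau))-\beta\big)$ is a polynomial of degree at most $2k$. As $a(-1)=b(-1)=0$, it satisfies $|Q(-1)|=\beta$. Using (5) with equidistant nodes in $[\frac23,1]$, and then (6), we find
$$\beta\le\|Q\|\le(12e)^{2k}\,k\|P\|/W\le k\,(576e^2)^{2k}\beta/W.$$
The claim follows from $(576e^2)^2<2^{25}$ and $k\le 2^k$. ∎

The next lemma adapts a construction of Sherstov [9, Sections 3–5], to whom the random weights and the correction of moments are due. We use biased product distributions instead of the uniform one, which makes the resulting polynomials vanish at the origin.

**Lemma 2.** *Let $n$ be large and $d=\lfloor n/1000\rfloor$. There are positive integers $w_1,\dots,w_{4n}$ with sum $W\ge2^d$ such that the following holds for every set $Z$ of at most $d$ indices. There are distributions $\nu_a$, $a\in\Gamma$, on*
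$$\Big\{\boldsymbol x\in\{0,1\}^{4n}:\ \sum_i w_ix_i=aW,\ \ x_i=0\text{ for }i\in Z\Big\}$$
*such that, for $1\le|T|\le d$, the moment $\mathbf E_{\nu_a}\prod_{i\in T}x_i$ is given by a polynomial in $a$ of degree at most $|T|$ without constant term.*

*Proof.* Put $M=2^d$ and $w_i=M$ for $i>n$. Choose $w_1,\dots,w_n$ independently and uniformly from $\{1,\dots,M\}$. For $0<j<M$, the distribution of $jw_i/M$ modulo 1 is invariant under adding $1/2$. Hence $\cos(2\pi jw_i/M)\le0$ with probability at least $1/2$. By Hoeffding's inequality and $Me^{-n/8}<1$, we can fix the weights so that, for each such $j$, this holds for at least $n/4$ indices $i\le n$.

Let $I=\{1,\dots,n\}\setminus Z$ and $J=\{n+1,\dots,4n\}\setminus Z$, and fix $a\in\Gamma$. We first choose the coordinates in $I$. Let $\pi_a$ be the distribution under which they are independent with mean $a$. The functions
$$\phi_S=\prod_{i\in S}\frac{x_i-a}{\sqrt{a(1-a)}}\qquad(S\subseteq I,\ |S|\le d)$$
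are orthonormal under $\pi_a$ and bounded by $2^{d/2}$. Their number $N$ is at most $\sum_{j\le d}\binom nj\le2^{0.012n}$. Define
$$L=\frac{aW-\sum_{i\in I}w_ix_i}{M},\qquad g=M\cdot\mathbb I(L\in\mathbb Z)=\sum_{j=0}^{M-1}e^{2\pi\mathrm ijL},$$
and consider the matrix $G_{S,T}=\mathbf E_{\pi_a}[g\phi_S\phi_T]$.

The term $j=0$ contributes the identity matrix. In every other term, the expectation factors over the coordinates outside $S\cup T$. At least $n/4-3d$ of these factors have modulus at most $\sqrt{a^2+(1-a)^2}<3/4$, and the others have modulus at most one. Since $\mathbf E_{\pi_a}|\phi_S\phi_T|\le1$, each entry of $G$ differs from that of the identity by at most
$$\eta=M(3/4)^{n/4-3d}\le2^{-0.1n}.$$

For large $n$ we have $2N\eta\le2^{-d/2}$. By the Neumann series, the system $G\boldsymbol c=\boldsymbol e_\emptyset$ has a solution with $\|\boldsymbol c-\boldsymbol e_\emptyset\|_1\le2N\eta$. Therefore $\rho=\sum_Sc_S\phi_S$ is non-negative. Moreover, $\mathbf E_{\pi_a}[g\rho\,\phi_T]$ equals $1$ for $T=\emptyset$ and $0$ for $1\le|T|\le d$. Thus $g\rho\,\pi_a$ is a probability distribution under which $L$ is an integer, and it has the same moments as $\pi_a$ up to degree $d$.

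Draw the coordinates in $I$ from this distribution. From $W=3nM+\sum_{i\le n}w_i$ we get
$$0\le(4a-1)n\le L\le4an\le|J|.$$
Set a uniformly chosen set of $L$ coordinates in $J$ to one, and all remaining coordinates to zero. This defines $\nu_a$, with the required support.

If $T$ meets $Z$, its moment is zero. Otherwise, by (2), its conditional moment given the coordinates in $I$ is
$$\binom{|J|}{|T\cap J|}^{-1}\binom{L}{|T\cap J|}\prod_{i\in T\cap I}x_i.$$
As $L$ is a linear form in $a$ and the $x_i$, this is a polynomial in these variables of degree at most $|T|$ without constant term. Its expectation may be computed under $\pi_a$, which amounts to reducing $x_i^2$ to $x_i$ and then substituting $a$ for each $x_i$. Neither step raises the degree or creates a constant term. ∎

*Proof of Theorem 1.* Let $n=\lfloor m/8\rfloor$. Form two groups of $4n$ attributes, each with the weights $w_i/W$ of Lemma 2, and define $H$ by (4). Any remaining attributes are irrelevant and will be set to zero. Let the capacity $\mu$ represent $H$ with threshold $\beta$. Put $k=\lfloor d/27\rfloor$, and let $\mathcal T$ be the family of sets of size greater than $k$ with non-zero mass.

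Suppose $|\mathcal T|<e^{kd/m}$. A sample of $d$ independent uniform attributes misses a given member of $\mathcal T$ with probability at most $e^{-kd/m}$. Hence some set $Z$ of at most $d$ attributes meets all members of $\mathcal T$.

Apply Lemma 2 in each group to its part of $Z$, and draw the two groups independently with parameters $a,b\in\Gamma$. The masses in $\mathcal T$ contribute nothing. The expected value of $\mathcal C_\mu$ is therefore a polynomial $P(a,b)$ of degree at most $k$ with $P(0,0)=0$.

Every instance drawn has weighted means exactly $a$ and $b$. So on $\Gamma^2$ we have $P\ge0$, and $P>\beta$ exactly if $4ab>a+b$. Lemma 1 gives $2^d\le W\le2^{26k}$, a contradiction. Thus $|\mathcal T|\ge e^{kd/m}$, and both $k$ and $kd/m$ are $\Omega(m)$. ∎

*Remark 1.* A linear gap occurs on every finite common scale. If there are at least three levels, let $\lambda$ be the least positive one. Add an attribute $z$, and take the 3-additive game with polynomial $z(4ab-a-b+K)$ and threshold $K\lambda$, where $K$ is large. By (1), the class is $0$ for $z=0$ and $1$ for $z>\lambda$. For $z=\lambda$, it is the value of (4) on the support of $\boldsymbol x$. This classifier is monotone. If a capacity $\mu$ represents it, then (4) is a threshold of $S\mapsto\mu(S\cup\{z\})$, so $\mu$ has order $\Omega(m)$.

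### 5.2 Approximation

Theorem 1 uses exponentially large weights, and it leaves open whether a capacity of low order can make few errors. The next construction addresses both points.

**Theorem 2.** *Let $m=2rn$, where $r\ge2$ is a power of two. There are an explicit monotone classifier on $\{0,1\}^m$, represented by a 2-additive game with integer masses of size $m^{O(1)}$, and an explicit distribution, such that for all $k$*
$$R_k\ \ge\ \frac12-\frac{2\log_2r}{\sqrt r}-\frac{4k^2}{n}.$$
*Given any $k=o(\sqrt m)$, letting $r$ grow sufficiently slowly yields $R_k\ge\frac12-o(1)$.*

*Proof.* Split the attributes into groups $A_1,\dots,A_r,B_1,\dots,B_r$ of size $n$. Let $a_i$ count the *ones* in $A_i$, and let $b_j$ count the *zeros* in $B_j$. Take an $r\times r$ Hadamard matrix $(h_{ij})$, that is, a $\pm1$ matrix with orthogonal rows. Put $H=\mathbb I(q>0)$, where
$$q=-m^4\sum_{j<j'}b_jb_{j'}+m^2\sum_{i<i'}a_ia_{i'}+2\sum_{i,j}h_{ij}a_ib_j+\sum_ia_i .$$
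Each of the first two terms, when non-zero, outweighs all later terms together. With $I=\{i:a_i>0\}$ and $J=\{j:b_j>0\}$, an instance is therefore positive in exactly three cases:

- $J=\emptyset$ and $I\ne\emptyset$;
- $|J|=1$ and $|I|\ge2$;
- $I=\{i\}$, $J=\{j\}$ and $h_{ij}=1$.

Raising attributes can only enlarge $I$ and shrink $J$, so $H$ is monotone.

To draw an instance, choose $(i,j)$ uniformly. If $h_{ij}=1$, choose a uniform instance with $a_i=1$ and $b_j=n$; it is positive. If $h_{ij}=-1$, choose a uniform instance with $a_i=n$ and $b_j=1$; it is negative. Here and below, all counts not mentioned are zero.

Let $p=\mathcal C_\mu-\beta$ for a $k$-additive capacity $\mu$. We may assume $k^2\le n/2$. Let $u_i$ be the value of $p$ at the instance with $a_i=n$, and $l_j$ its value at the instance with $b_j=n$. Set $g_{ij}=1$ if $u_i+l_j>0$, and $g_{ij}=-1$ otherwise. We claim that, given a pair $(i,j)$ with $g_{ij}\ne h_{ij}$, the prediction is correct with probability at most $4k^2/n$.

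Put $\Delta=u_i-l_j\ge0$, and suppose first that $h_{ij}=1$ and $u_i+l_j\le0$. Let $Q(s)$ be the mean of $p-l_j$ over the instances with $a_i=s$ and $b_j=n$. By (2), $Q$ is a polynomial of degree at most $k$, and $Q(0)=0$. Since $p$ is increasing, $p-l_j$ lies in $[0,\Delta]$ on all these instances.

We bound $Q(1)$ by the standard argument used in [11]. Let $\kappa=\max_{[0,n]}|Q'|$. The values of $Q$ on $[0,n]$ lie in an interval of length $\Delta+\kappa$. Markov's inequality for polynomials then gives $\kappa\le k^2(\Delta+\kappa)/n$, so that
$$Q(1)\le\kappa\le2k^2\Delta/n.$$
A correct prediction requires $p-l_j>-l_j\ge\Delta/2$. This is impossible if $\Delta=0$, and otherwise has probability at most $2Q(1)/\Delta\le4k^2/n$.

If $h_{ij}=-1$ and $u_i+l_j>0$, apply the same argument to $u_i-p$ on the instances with $a_i=n$ and $b_j=s$. A correct prediction now requires $u_i-p\ge u_i>\Delta/2$. This proves the claim, and so the risk is at least
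$$\frac12-\frac1{2r^2}\sum_{i,j}g_{ij}h_{ij}-\frac{4k^2}n.\tag{7}$$

It remains to bound the sum. Sort the rows by $u_i$ and the columns by $l_j$, so that $g$ is increasing in both indices. Divide the matrix recursively into four equal squares, stopping whenever $g$ is constant on a square. Among the squares of side $r/2^\ell$, each of the $2^{\ell+1}-1$ diagonals contains at most one on which $g$ is not constant. Hence the final partition has at most $4\cdot2^\ell$ squares of side $r/2^\ell$, for $1\le\ell\le\log_2r$.

The matrix $(h_{ij})$ has operator norm $\sqrt r$, so its sum over such a square has modulus at most $r^{3/2}/2^\ell$. Altogether,
$$\sum_{i,j}g_{ij}h_{ij}\le4r^{3/2}\log_2r,$$
and this also holds if $g$ is constant from the start. Substituting into (7) completes the proof. ∎

*Remark 2.* For $n\ge2$, the support of this distribution is an antichain. By the construction in [3], capacities of unrestricted order fit every labeling of it. Capacities of low order fail on a labeling that is produced by a globally monotone rule of order two.

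### 5.3 One Continuous Attribute

In view of Proposition 1(a), one might expect the gap to shrink when an attribute becomes continuous. In fact it grows, and the order at which approximation becomes possible can be located sharply.

**Theorem 3.** *Let $n=m-1\ge2$ and $\mathcal X=\{0,1\}^n\times[0,1]$. There are a monotone classifier $H$ with $\operatorname{ord}(H)\le2$ and $\operatorname{ord}^+(H)=m-1$, and a distribution on $\mathcal X$, such that for every fixed $\gamma>0$*
$$R_k\ge\tfrac12-O_\gamma(n^{-1/2})\quad\text{if }k\le(\tfrac12-\gamma)n,\qquad R_k\le e^{-2\gamma^2n}\quad\text{if }k\ge(\tfrac12+\gamma)n.$$

*Proof.* Write instances as $(\boldsymbol x,t)$. For small positive numbers $w_1,\dots,w_n$ and $\varepsilon$, to be chosen in this order, put
$$u(\boldsymbol x)=1+\sum_iw_ix_i,\qquad H(\boldsymbol x,t)=\mathbb I\big(u(\boldsymbol x)(t-\tfrac12)>\varepsilon\big).$$
The inequality is quadratic. It is equivalent to $t>\theta(\boldsymbol x)$, where $\theta=\frac12+\varepsilon/u$ is decreasing, so $H$ is monotone. The distribution is uniform on the negative instances $(\boldsymbol x,\theta(\boldsymbol x))$ and the positive instances $(\boldsymbol x,\theta(\boldsymbol x)+\varepsilon^2)$, for $\boldsymbol x\in\{0,1\}^n$.

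We begin with the upper bounds. In the multilinear expansion of $1/u$, the coefficient of $\prod_{i\in T}x_i$ is
$$\int_0^\infty e^{-s}\prod_{i\in T}(e^{-sw_i}-1)\,ds.$$
It has modulus at most $|T|!\prod_{i\in T}w_i$, and it equals $-w_i/(1+w_i)$ for $T=\{i\}$. If all weights are small enough, the truncation $f_k$ of this expansion at any degree $k\ge1$ is therefore decreasing. The increasing polynomial $t-\frac12-\varepsilon f_k(\boldsymbol x)$ then classifies correctly whenever $|\boldsymbol x|\le k$. This gives $\operatorname{ord}^+(H)\le n$ and, by Hoeffding's inequality, the upper bound on $R_k$.

For the lower bounds, we also need the weights to be generic. Let $N_k=\sum_{j\le k}\binom nj$. For each $k$ and each $U\subseteq\{0,1\}^n$ with $|U|>N_k$, fix a non-zero function $\psi$ on $U$ that is orthogonal to all polynomials of degree at most $k$. The expression $\sum_{\boldsymbol x\in U}\psi(\boldsymbol x)/u(\boldsymbol x)$ is a non-zero rational function of the weights. Indeed, on the line $w_i=2^is$, the functions $1/u(\boldsymbol x)$ have the form $1/(1+c_{\boldsymbol x}s)$ with distinct $c_{\boldsymbol x}$, and are linearly independent.

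Choose small weights at which none of these finitely many rational functions vanishes. Then there is a $\delta>0$ such that, for every $k$ and every polynomial $f$ of degree at most $k$,
$$\big|\{\boldsymbol x:|f(\boldsymbol x)-1/u(\boldsymbol x)|<\delta\}\big|\le N_k.\tag{8}$$

Now let $\mu$ be a $k$-additive capacity, and write
$$p(\boldsymbol x,t)=\mathcal C_\mu(\boldsymbol x,t)-\beta=A(\boldsymbol x)+(t-\tfrac12)D(\boldsymbol x),$$
where $A$ has degree at most $k$. Let $V$ be the set of $\boldsymbol x$ for which both instances in the support are classified correctly. The risk is at least $\frac12(1-2^{-n}|V|)$, and $V$ is contained in
$$B=\{\boldsymbol x:p(\boldsymbol x,\tfrac12)\le0<p(\boldsymbol x,\tfrac12+2\varepsilon)\}.$$
On $B$ we have $D>0$ and $-2\varepsilon D<A\le0$. Both $A-D/2$ and $A+D/2$ are increasing, being the values of $p$ at $t=0$ and $t=1$. For $\boldsymbol x\le\boldsymbol x'$ in $B$, it follows that
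$$|D(\boldsymbol x')-D(\boldsymbol x)|\le2\big(A(\boldsymbol x')-A(\boldsymbol x)\big)\le4\varepsilon D(\boldsymbol x).$$

Let $B'$ be a connected component of $B$ in the graph of the cube, and let $\boldsymbol x_0\in B'$. Following paths in $B'$ shows that $D(\boldsymbol x)/D(\boldsymbol x_0)=1+O(\varepsilon)$ on $B'$, with a constant depending only on $n$. On $V$, correct classification means $1/u\le-A/(\varepsilon D)<1/u+\varepsilon$. Hence the polynomial $-A/(\varepsilon D(\boldsymbol x_0))$ is within $O(\varepsilon)$ of $1/u$ on $V\cap B'$. If $\varepsilon$ is small enough in terms of $n$ and $\delta$, then (8) yields
$$|V\cap B'|\le N_k.\tag{9}$$
If $\mu$ and $\beta$ represent $H$, then $V=B=\{0,1\}^n$, and (9) forces $k\ge n$. Thus $\operatorname{ord}^+(H)=n$.

Finally, we sum over the components. An upward closed set $F$ has $\sum_{\boldsymbol x\in F}(2|\boldsymbol x|-n)$ boundary edges. This number is largest for $F=\{|\boldsymbol x|>n/2\}$, where it equals $\lceil n/2\rceil\binom n{\lfloor n/2\rfloor}$. As $B$ is a difference of two upward closed sets, it has at most $(n+1)\binom n{\lfloor n/2\rfloor}$ boundary edges.

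By the edge-isoperimetric inequality [12], a subset $B'$ of the cube has at least $|B'|\log_2(2^n/|B'|)$ boundary edges. For any $s>0$, apply this to the components of size at most $2^{n-s}$, and apply (9) to the at most $2^s$ others. We obtain
$$|V|\le\frac{n+1}{s}\binom n{\lfloor n/2\rfloor}+2^sN_k.\tag{10}$$
For $k\le(\frac12-\gamma)n$, we have $N_k\le2^ne^{-2\gamma^2n}$. Taking $s=\gamma^2n$ gives $|V|=O_\gamma(2^n/\sqrt n)$, as required. ∎

*Remark 3.* For $2\le k=o(n)$, the advantage over guessing is governed by Sperner's number, which also gives the VC bound in [3]:
$$R_k=\frac12-(1+o(1))\,2^{-m}\binom n{\lfloor n/2\rfloor}.$$
The lower bound is (10) with $s=n-\log_2(nN_k)$. For the upper bound, use the increasing polynomial $u(\boldsymbol x)(t-\frac12)-\varepsilon+|\boldsymbol x|-\lfloor n/2\rfloor$. It is correct on both instances when $|\boldsymbol x|=\lfloor n/2\rfloor$, and on at least one otherwise. A closely related extension of Sperner's theorem, to families with small comparability components, is studied by Galliano and Kang [13].

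## 6 Concluding Remarks

Although the monotonicity constraints hardly change the VC dimension, they can make a simple monotone target inaccessible to every model of moderate order. Thus, when attributes are discrete, the need for a high order in a fitted capacity does not show that the decision rule involves interactions of many attributes. It may be caused entirely by the constraints. Our examples are worst cases, and we do not know how often this happens on real data.

Three questions remain for binary attributes. The constant in Theorem 1 is small, and we do not know whether the order can approach $m/2$. It is also open whether a linear gap is possible with integer masses of polynomial size, and whether the range $k=o(\sqrt m)$ in Theorem 2 can be extended to $k=o(m)$ by another construction.
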